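# One Round of Value-Dependent Delay Breaks the Bayesian Regret Guarantee of GP-BUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the Bayesian regret guarantee of GP-BUCB survive when the duration of an experiment depends on its true value? We study a mild form of this dependence. The result of action $x$ is one round late with probability $p(f(x))$, and no result is lost or reordered. We show that the guarantee for finite decision sets holds for all Gaussian priors if and only if $p$ is constant almost everywhere. For any other $p$, any positive noise level and every large horizon $T$, we construct a prior of rank $O(\log T)$, with nonzero mean, on which the regret is at least $T$ with probability $0.99$. The guarantee would give $O(\sqrt{T\log^3T})$, and it does hold if lateness depends on the noisy outcome instead. We also determine, up to logarithms, the cost of repairing the algorithm with a constant exploration parameter chosen independently of the prior mean. The worst-case regret rises from $\sqrt{T\gamma_T}$ to $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain.

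**Keywords:** Gaussian process, upper confidence bound, delayed feedback, selection bias, lower bound

## 1. Introduction

The running time of an experiment often reflects its quality. An efficient reaction finishes sooner, and a good controller keeps a robot upright longer. When experiments overlap, the unknown reward function then helps determine which results are available at each decision.

Desautels et al. (2014) introduced GP-BUCB to select actions while results are pending. Their main theorem allows the feedback schedule to be revealed online. The schedule enters their regret bound through a single constant $C$, which limits the information carried by the pending observations. The theorem is correct for schedules fixed independently of the reward function, and its form suggests that this independence should be unnecessary. If every result arrives intact, in order, and at most one round late, there seems to be no room for selection bias.

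We show that there is room. A late result changes the next decision, and that decision stays in the data set. The set of selected actions thus records information about the reward function that the posterior does not account for. On a suitable prior the resulting errors accumulate in one direction, while the confidence intervals shrink.

Our contributions, all for finite decision sets, are as follows:

- We prove that every non-constant dependence of lateness on the true value can make the regret of GP-BUCB linear, for a time exponential in the rank of the kernel. The prior is tailored to the horizon and has nonzero mean (Theorem 2 and Corollary 3).
- We give a zero-mean example for a threshold rule, with small noise and a punctual first result. We also show that randomizing the hallucinated observations does not help (Propositions 4 and 5).
- We show that a nearly constant exploration parameter, chosen independently of the prior mean, incurs regret $\Omega(N\sqrt T)$ with constant probability on a problem with $O(N)$ actions, for $T\ge N^2$. An upper bound valid for all priors matches this up to logarithms (Theorems 6 and 7).

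Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the construction, Section 5 examines repairs, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Related Work

The problem touches delayed bandits, parallel Bayesian optimization and the statistics of informative designs.

### 2.1 Bandits with Delays

In stochastic bandits with finitely many arms, delay typically adds a lower-order term to the regret (Joulani et al., 2013). Lancewicki et al. (2021) obtain additive penalties even when delays depend on rewards. For linear bandits with loss-dependent delays, Schlisselberg et al. (2026) prove a lower bound for all algorithms. Up to logarithms, it is the expected delay times the square root of the dimension.

The difficulty in those works is that the results received so far are an unrepresentative sample of the results requested. In our example at most one result is outstanding, and the damage persists after it arrives. Our lower bounds concern specific algorithms. This is unavoidable, because other algorithms are immune (Section 5.2).

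### 2.2 Parallel Bayesian Optimization

GP-BUCB extends the sequential GP-UCB algorithm (Srinivas et al., 2010). Later Bayesian guarantees cover parallel Thompson sampling (Kandasamy et al., 2018), standard acquisition rules run asynchronously (Riegler et al., 2026), and the randomized kriging believer (Sugiura et al., 2026). These analyses treat the Gaussian process formulas as the true conditional law of the reward function, which is the step that fails here.

Another line of work assumes a fixed function of bounded RKHS norm (Chowdhury and Gopalan, 2019). In that setting, additive dependence on the delay is known (Vakili et al., 2023; Takeno and Iwazaki, 2026). We know of no earlier example in which a bounded, order-preserving delay invalidates a Bayesian regret bound.

### 2.3 Informative Designs

It is classical that a design may be ignored in Bayesian inference when it depends only on the recorded data, but not in general (Rubin, 1976). Diggle et al. (2010) study the resulting bias for Gaussian processes, under the name *preferential sampling*. The bias in our construction comes from weights that are correlated with residuals, as with informative cluster sizes (Hoffman et al., 2001). Lattimore (2023) constructs adaptive covariates that force frequentist confidence intervals to widen with the dimension.

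In these works the design is part of the data model or is chosen by the analyst. Here GP-BUCB chooses every action, and we must induce it to bias its own design.

## 3. Problem Setting and Background

The decision set $D$ is finite. In round $t$ the algorithm selects $x_t\in D$, which produces $y_t=f(x_t)+\varepsilon_t$. The noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $f$ and of everything determined before it. The cumulative regret is $R_T=\sum_{t\le T}(\max_D f-f(x_t))$.

### 3.1 The Problem: Value-Dependent Delay

When selecting $x_t$, the algorithm has the results $y_1,\dots,y_{\mathrm{fb}[t]}$, where $\mathrm{fb}[t]\le t-1$. All our lower bounds use *one-round delays*:
$$\mathrm{fb}[1]=0,\qquad \mathrm{fb}[t+1]=t-L_t,\qquad L_t\in\{0,1\}.$$
Result $t$ is *late* if $L_t=1$. Each experiment lasts one or two rounds, so this is the case $B=2$ of Desautels et al. (2014).

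A *delay law* is a Borel function $p:\mathbb R\to[0,1]$. Under this law, $L_t=\mathbf 1\{\Upsilon_t<p(f(x_t))\}$, where the $\Upsilon_t$ are independent uniform variables on $[0,1]$, also independent of $f$ and the noise. We call $p$ *non-constant* if it is not Lebesgue-almost everywhere equal to a constant.

### 3.2 The Gaussian Process Model

The function $f$ is drawn from a known Gaussian prior with mean $\mu_0$ and kernel $k$. All kernels satisfy $k(x,x)\le1$. Write $f(x)=\mu_0(x)+\phi(x)^\top\vartheta$ with $\vartheta\sim\mathcal N(0,I)$, and put $A_j=I+\sigma^{-2}\sum_{i\le j}\phi(x_i)\phi(x_i)^\top$. The algorithm computes
$$\mu_j(x)=\mu_0(x)+\sigma^{-2}\phi(x)^\top A_j^{-1}\sum_{i\le j}\phi(x_i)\big(y_i-\mu_0(x_i)\big),\qquad \sigma_j^2(x)=\phi(x)^\top A_j^{-1}\phi(x).$$
We call these the posterior mean and variance, even when they do not describe the true conditional law.

The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det A_T$ over all action sequences. A kernel of rank $d$ has $\gamma_T\le\frac d2\log(1+T/\sigma^2)$. With $C_1=8/\log(1+\sigma^{-2})$, every action sequence satisfies
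$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T/4\tag{1}$$
(Srinivas et al., 2010, Lemmas 5.3 and 5.4).

### 3.3 GP-BUCB under Ignorable Timing

GP-BUCB selects an action that maximizes the *score*
$$\mu_{\mathrm{fb}[t]}(x)+\beta_t^{1/2}\sigma_{t-1}(x).\tag{2}$$
Pending actions therefore reduce the variance but leave the mean unchanged. The bound $C$ on hallucinated information in Desautels et al. (2014) amounts to the condition
$$\sigma_{\mathrm{fb}[t]}(x)\le e^C\sigma_{t-1}(x)\qquad\text{for all }t\text{ and }x.\tag{3}$$
Under one-round delays, (3) holds with $C=\gamma_1\le\frac12\log(1+\sigma^{-2})$.

Call the timing *ignorable* if $\mathrm{fb}[t]$ is determined by the earlier actions, their outcomes (including pending ones), and randomness independent of $f$ and the noise. The following is Case 1 of Theorem 2 of Desautels et al. (2014), with the assumption on timing made explicit.

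**Proposition 1** *Let the timing be ignorable and let (3) hold. Fix $\delta\in(0,1)$, and put $\alpha_t=2\log(|D|t^2\pi^2/(6\delta))$ and $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]+1}$. With probability at least $1-\delta$,*
$$R_T\le\sqrt{C_1Te^{2C}\alpha_T\gamma_T}\qquad\text{for all }T.\tag{4}$$

**Proof** Condition on the independent randomness. The actions $x_1,\dots,x_j$ are then functions of $y_1,\dots,y_{j-1}$, so $f(x)$ given $y_1,\dots,y_j$ has law $\mathcal N(\mu_j(x),\sigma_j^2(x))$. By a union bound, with probability at least $1-\delta$ we have $|f(x)-\mu_j(x)|\le\alpha_{j+1}^{1/2}\sigma_j(x)$ for all $j$ and $x$. By (2) and (3), round $t$ then has regret at most $2\beta_t^{1/2}\sigma_{t-1}(x_t)$. Apply (1) and the Cauchy–Schwarz inequality. ■

In particular, (4) holds if result $t$ is late with probability $p(y_t)$. We now replace $y_t$ by $f(x_t)$.

## 4. The Construction and Regret Lower Bounds

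Section 4.1 explains the mechanism and Section 4.2 states the main theorem. Sections 4.3 and 4.4 give consequences and extensions.

### 4.1 The Construction: An Overview

There are two good actions. The *incumbent* has a known value. The *challenger* is very likely better, by an amount that depends on a latent variable $\theta$. The other actions have lower means and larger variances. They form *cells*, each with a *scout*, two *probes* and a *reader*.

GP-BUCB first visits the cells in order, selecting the scout and then one probe. The two probes have almost equal scores. If the scout's result is late, the first probe wins. If it is on time, the scout's observed value decides between them. The probes are strongly correlated, so selecting either one eliminates the other. The design thereby keeps a permanent record of the timing.

GP-BUCB next selects every reader once. A reader measures a combination of $\theta$, the scout and the second probe. To extract $\theta$, the posterior subtracts its estimates of the other two terms, which leaves the scout's estimation error in the residual. The weight given to this residual depends on which probe was selected.

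The timing is informative about the scout's estimation error, so weights and residuals are correlated. With $n$ cells, the estimate of $\theta$ has a constant bias and a reported standard deviation of order $n^{-1/2}$. Once $n$ exceeds a constant multiple of $\beta_t$, the algorithm discards the challenger without ever trying it.

### 4.2 General Lower Bound

Throughout, let $\Lambda=1+1/(8\sigma^2)$. A *mixture* is an action whose value is a fixed, strict convex combination of the values of the incumbent and the challenger.

**Theorem 2** *Fix $\sigma>0$ and a non-constant delay law $p$. There is a constant $K=K(p,\sigma)$ such that, for every $N$, some kernel on $4N+2$ actions has the following property.*

*For every $\beta\in[K,N/K]$ there is a prior mean such that, with probability at least $0.99$, the rule (2) incurs*
$$R_T\ge T\qquad\text{for every }T\text{ such that }\beta\le\beta_t\le\Lambda\beta\text{ for all }t\le T.$$
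*The parameters $\beta_t$ may depend on the past, and ties may be broken arbitrarily. The statement remains true if finitely many mixtures are added to $D$.*

**Proof** See Appendix A. ■

The prior is correctly specified, and the noise is exactly Gaussian. No monotonicity or smoothness of $p$ is needed.

### 4.3 Corollary Lower Bound: GP-BUCB

We now apply Theorem 2 to the schedule of Proposition 1, with any constant multiplier.

**Corollary 3** *Fix $\sigma>0$, $\delta\in(0,1)$, $\bar\kappa\ge1$ and a non-constant delay law. For every large $T$ there is a kernel of rank $O(\log T)$ on $\lceil T^{16\sigma^2}\rceil$ actions with the following property. For each $\kappa\in[1/\bar\kappa,\bar\kappa]$, there is a prior mean for which GP-BUCB with $\beta_t=\kappa\alpha_{\mathrm{fb}[t]+1}$ has $R_T\ge T$ with probability at least $0.99$.*

**Proof** For this $|D|$ we have $\alpha_1\ge32\sigma^2\log T$, so $\alpha_T=\alpha_1+4\log T\le\Lambda\alpha_1$. Apply Theorem 2 with $N=\lceil K\bar\kappa\alpha_1\rceil=O(\log T)$ and $\beta=\kappa\alpha_1$. Add mixtures until $D$ has the required size, which leaves the rank unchanged. ■

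Take $\bar\kappa=1+\sigma^{-2}$ and $\kappa=e^{2\gamma_1}$, the multiplier prescribed for $B=2$. Since $\gamma_T=O(\log^2T)$, the right side of (4) is $O(\sqrt{T\log^3T})$, so (4) fails.

Conversely, suppose that $p$ is constant almost everywhere. Each $f(x)$ either is deterministic or has a density, so $p(f(x))$ is almost surely a fixed function of $x$, and the timing is ignorable. Hence **the guarantee (4) holds for all Gaussian priors exactly when $p$ is constant almost everywhere.**

A small value of $C$ gives no protection, since $\gamma_1\to0$ as $\sigma\to\infty$. The same conclusion applies to the adaptive algorithm GP-AUCB of Desautels et al. (2014) with a threshold $C\ge\frac12\log(1+\sigma^{-2})$. It never waits in our model, and so it coincides with GP-BUCB.

### 4.4 Zero-Mean Priors and Randomized Hallucination

The main role of the prior mean is to place the two good actions above the cells. A latent variable that is learned in the first round can play the same role.

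**Proposition 4** *Let the first result be on time, and let every other result be late exactly when $f(x_t)>0$. There is an absolute constant $c>0$ with the following property. For fixed $\delta$ and every large $T$, there are a zero-mean prior of rank $O(\log T)$ on $T^{16}$ actions and a noise level $\sigma=\Theta(1/\sqrt{\log T})$ such that (3) holds with $e^{2C}=2$. GP-BUCB with $\beta_t=2\alpha_{\mathrm{fb}[t]+1}$ then has $R_T\ge cT/\sqrt{\log T}$ with probability at least $c$.*

The randomized kriging believer (Sugiura et al., 2026) imputes a pending result by drawing it from the predictive distribution. It then applies a sequential rule to the completed data.

**Proposition 5** *Theorem 2 also holds for the randomized kriging believer with the sequential rule $\mu(x)+\beta_t^{1/2}\sigma_{t-1}(x)$, where $\mu$ is computed from the completed data.*

Both propositions are proved in Appendix B.

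## 5. Restoring a Guarantee

One can respond by widening the confidence intervals or by limiting the influence of the timing.

### 5.1 Wider Confidence Intervals

In the example of Theorem 2, a safe parameter must be of order at least $N$. A parameter this large causes excessive exploration under another prior mean.

**Theorem 6** *Fix $\sigma>0$ and a non-constant delay law. There is $c>0$ such that, for all large $N$ and all $T\ge N^2$, some kernel on $5N+2$ actions has the following property. For every $\beta\ge0$ there is a prior mean such that the rule (2), with any parameters $\beta_t\in[\beta,\Lambda\beta]$, has*
$$R_T\ge cN\sqrt T$$
*with probability at least $c$.*

**Proof** See Appendix C.1. ■

The parameter $\beta$ may thus be tuned to the kernel, the noise, the horizon and the delay law. For this kernel $\gamma_T=O(N\log T)$, so the lower bound is $\Omega(\gamma_T\sqrt T/\log T)$. Under ignorable timing, (4) gives $O(\sqrt{NT}\log T)$. The next result shows that, up to logarithms, no timing can do more harm.

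**Theorem 7** *Allow any timing that satisfies (3), including timing that depends on all of $f$ and on past noise. Fix $T$ and $\delta\in(0,1)$, and put*
$$\iota=\log(6|D|/\delta),\qquad \bar\alpha^{1/2}=4\sqrt{\gamma_T+\iota}+\sigma^{-1}\sqrt{C_1\gamma_T\iota}.$$
*With $\beta_t=e^{2C}\bar\alpha$, with probability at least $1-\delta$,*
$$R_T\le\sqrt{C_1T\gamma_T}\,\big(e^C\bar\alpha^{1/2}+2\sqrt\iota\big).$$

**Proof** See Appendix C.2. ■

For fixed $\sigma$ and $C$, and $\gamma_T\ge1$, this bound is $O(\gamma_T\sqrt{T\log(|D|/\delta)})$.

### 5.2 Limiting the Influence of Timing

The proof of Theorem 2 uses the delay law only for $O(\beta)$ results. All others could be on time, so $O(\log T)$ late results suffice in Corollary 3. In the other direction, each late result can be paid for with a logarithmic increase in the exploration parameter. The argument is a description-length bound of the kind used by Dwork et al. (2015).

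**Proposition 8** *Under one-round delays, suppose that at most $M$ results are late, chosen in any way. Then Proposition 1 holds without ignorability if $\alpha_t$ is replaced by $\alpha_t+2M\log t$.*

**Proof** The first $j$ results have at most $(j+1)^M$ lateness patterns. Run the algorithm under each fixed pattern, with the same $f$, noise and tie-breaking randomness. Each run has ignorable timing, so its confidence intervals after $j$ observations fail with probability at most $6\delta\pi^{-2}(j+1)^{-2-M}$. The actual run is one of these. Sum over patterns and over $j$, and finish as in Proposition 1. ■

If $t-\mathrm{fb}[t]\le B$ for a known $B$, there is a simpler remedy: use only the first $\max\{t-B,0\}$ results, even when more have arrived. This schedule is deterministic, so Proposition 1 applies. On the problems of Corollary 3, treating every result as late lowers the regret from at least $T$ to $O(\sqrt{T\log^3T})$.

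## 6. Conclusions

The Bayesian guarantee of GP-BUCB extends to timing that depends on noisy outcomes. It does not extend to any non-constant law of one-round delays driven by true values. A constant exploration parameter can restore a guarantee, at a worst-case price of about $\sqrt{\gamma_T}$ if it is chosen independently of the prior mean. A fixed lag restores the original bound.

Our lower bounds use specially built kernels with nearly tied scores, and the instance grows with the horizon. We do not show failure for a fixed Matérn or squared-exponential kernel on a low-dimensional cube. We also do not cover initialization by uncertainty sampling, or schedules that vary by more than the factor $\Lambda$. The RKHS guarantee of Desautels et al. (2014) is unaffected.

## Appendix A. Proof of Theorem 2

We compute the bias in one cell, define the prior, and then follow the algorithm on an event of high probability. Constants in $O(\cdot)$ depend only on $p$ and $\sigma$.

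### A.1 The Bias in One Cell

Put
$$q=\frac1{1+\sigma^2},\qquad \varrho=\sqrt{\frac{3+q}4},\qquad \chi=\sqrt{\frac12-\frac q{16}}.$$
Let $X$ and $\zeta$ be standard normal, and let $(U,V)$ be a pair of standard normals, jointly Gaussian with correlation $\varrho$. Let $Z^s,Z^u,Z^v,Z^r$ be $\mathcal N(0,\sigma^2)$ and let $\Upsilon$ be uniform on $[0,1]$. Apart from the correlation of $U$ and $V$, all are independent.

Put $Y=X+Z^s$ and $\Delta=X-qY$. Then $qY\sim\mathcal N(0,q)$ and $\Delta\sim\mathcal N(0,1-q)$ are independent. The second case of the next lemma is needed only for Proposition 5.

**Lemma 9** *Let $p$ be non-constant, and let $g(y)$ be either $\mathbf 1\{y<0\}$ or $\operatorname{sign}(y)$. Then $\mathbb E[g(Y)\,\Delta\,p(m+X)]\ne0$ for some $m\in\mathbb R$.*

**Proof** Wiener's theorem (Wiener, 1932) states that the translates of $\psi\in L^1(\mathbb R)$ span a dense subspace if the Fourier transform $\hat\psi$ has no real zero. Suppose that, for such a $\psi$, the integral $\int p(m+v)\psi(v)\,dv$ equals a constant $a$ for all $m$. Then the bounded function $p-a/\hat\psi(0)$ annihilates all of $L^1$, so $p$ is constant almost everywhere.

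Let $G(m)=\mathbb E[g(Y)p(m+qY+\Delta)]$. Differentiating the Gaussian density of $\Delta$ gives
$$(1-q)G'(m)=\mathbb E[g(Y)\,\Delta\,p(m+X)].$$
If the lemma fails, $G$ is therefore constant. We can write $G(m)=\int p(m+v)\psi(v)\,dv$, where
$$\hat\psi(z)=e^{-(1-q)z^2/2}\,\mathbb E[g(Y)e^{izqY}].$$
For $g(y)=\mathbf 1\{y<0\}$, the real part of $\hat\psi(z)$ is $\frac12e^{-z^2/2}\neq0$. So $p$ is constant almost everywhere, a contradiction.

For $g=\operatorname{sign}$, the function $\psi$ is odd with Gaussian tails, so $\Psi(v)=\int_v^\infty\psi$ is integrable. The bounded function $m\mapsto\int p(m+v)\Psi(v)\,dv$ has the constant derivative $G$, and hence is constant. Moreover,
$$\hat\Psi(z)=e^{-(1-q)z^2/2}\,\mathbb E[\sin(zq|Y|)]/z,\qquad \hat\Psi(0)=q\,\mathbb E|Y|.$$
This is positive, because $|Y|$ has a strictly decreasing density on $(0,\infty)$. Wiener's theorem gives the same contradiction. ■

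Fix $m$ from Lemma 9 with $g(y)=\mathbf 1\{y<0\}$. Define
$$J=\mathbf 1\{Y<0,\ \Upsilon\ge p(m+X)\},$$
$$Q^{(0)}=\tfrac12\big(V-q\varrho(U+Z^u)\big)+\chi\zeta+Z^r,\qquad Q^{(1)}=\tfrac12\big(V-q(V+Z^v)\big)+\chi\zeta+Z^r,$$
and $e=\Delta/2+Q^{(J)}$. Here $J$ will indicate the selected probe and $e$ will be the reader's residual. For $j\in\{0,1\}$, let $w_j=1/\operatorname{Var}(\Delta/2+Q^{(j)})$. Explicitly,
$$\frac1{w_0}=\frac{1-q}4+\frac{1-q\varrho^2}4+\chi^2+\sigma^2,\qquad \frac1{w_1}=\frac{1-q}2+\chi^2+\sigma^2,$$
so $w_1>w_0$.

**Lemma 10** *The number $b=\mathbb E[w_Je]/\mathbb E[w_J]$ is nonzero.*

**Proof** Each $Q^{(j)}$ is centered and independent of $J$. Also, $\Delta$ is centered and independent of $Y$. Therefore
$$\mathbb E[w_Je]=\tfrac12(w_1-w_0)\,\mathbb E[J\Delta]=-\tfrac12(w_1-w_0)\,\mathbb E[\mathbf 1\{Y<0\}\Delta\,p(m+X)]\ne0.\qquad■$$

### A.2 The Prior

Define $\rho_1,\rho_2,\rho_3>0$ by
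$$\rho_1^2=1-q\varrho^2=\frac{(1-q)(4+q)}4,\qquad \rho_2^2=\frac{1-q}2+\chi^2=1-\frac{9q}{16},\qquad \rho_3^2=1-\frac q{32}.$$
Since $\rho_2^2/\rho_1^2=1+\sigma^{-2}(3+4q)/(16+4q)>\Lambda$, we can fix $\ell$ and $\eta\in(0,1/3]$ with
$$\sqrt\Lambda\,\rho_1<\ell<\ell+2\eta<\rho_2<\rho_3<1.\tag{5}$$
Choose $\lambda$ with sign opposite to $b$ and $|\lambda|=\min\{\sqrt{q/32},\,\eta|b|/6\}$. Then $\eta b/\lambda\le-6$.

Let $\omega>0$ be small, and put $a_j=1-j\omega$. We require $a_{2N}^2\ge1/2$. Take $\theta\sim\mathcal N(0,1)$ and, independently, $N$ independent copies of the variables of Section A.1, with one change. In copy $i$, the variable $X_i$ has standard deviation $a_{2i-1}$, and $U_i,V_i$ have standard deviation $a_{2i}$. Define $Y_i$, $J_i$ and $e_i$ by the same formulas as before.

Given $\beta$, call the first
$$n=\big\lceil\Lambda\beta/(\lambda^2w_0)\big\rceil$$
cells *active*. For $K$ large, $\beta\in[K,N/K]$ implies $n\le N$. The rewards are as follows.

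| Action | Value of $f-m$ |
|---|---|
| scout $s_i$ | $X_i$ |
| first probe $u_i$ | $U_i+\omega^2X_i$ |
| second probe $v_i$ | $V_i$ |
| reader $r_i$ | $(X_i+V_i)/2+\chi\zeta_i+\lambda\theta$ |
| incumbent | $\ell\sqrt\beta$ |
| challenger | $\ell\sqrt\beta+2+\eta\theta$ |

In each inactive cell, subtract $\sqrt{\Lambda\beta}$ from all four values. Only the mean depends on $\beta$. For small $\omega$, all variances are at most $1$, and those of the readers are at most $\rho_3^2$.

We first choose $K$ large, depending only on $p$ and $\sigma$. We then choose $\omega$ small, depending also on $N$. Below, $o(1)$ refers to $\omega\to0$ with $N$ fixed. It is uniform in $\beta$, because $\beta\le N/K$ and $n$ takes finitely many values.

### A.3 The Good Event

Attach to each action its own independent sequences of noise variables and timing coins, to be used on successive selections. This leaves the law of the run unchanged (Lattimore and Szepesvári, 2020, Section 4.6). Let $Z_i^s,Z_i^u,Z_i^v,Z_i^r$ be the first noise variables of the four actions in cell $i$, and let $\Upsilon_i$ be the first coin of $s_i$.

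Put $H=2\sqrt{\log n}$. For $S\subseteq\{1,\dots,n\}$, put
$$\hat\theta_S=\frac{\lambda\sum_{i\in S}w_{J_i}(\lambda\theta+e_i)}{1+\lambda^2\sum_{i\in S}w_{J_i}}.\tag{6}$$

**Lemma 11** *For $K$ large and then $\omega$ small, the following hold together with probability at least $0.99$.*

- *(G1) $|\theta|\le3$. For $i\le n$, the variables $X_i,U_i,V_i,\zeta_i$ and the four variables $Z_i/\sigma$ have absolute value at most $H$.*
- *(G2) $\eta\hat\theta_S\le-4$ whenever $|S|\ge n-1$.*
- *(G3) $|Y_i|>\omega$ for $i\le n$.*

**Proof** First let $\omega=0$. Then (G1) fails with probability at most $0.003+8/n$.

The pairs $(J_i,e_i)$ are i.i.d. By the law of large numbers, $\hat\theta_{\{1,\dots,n\}}-\theta\to b/\lambda$ in probability as $n\to\infty$. On (G1), deleting any one index changes (6) by $O(H/n)$, and $\eta\theta+\eta b/\lambda\le-5$. Hence (G1) and (G2) hold with probability at least $0.995$ once $n$ is large.

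The formulas defining (G1) and (G2) do not involve $\omega$. The joint law of the underlying variables converges in total variation as $\omega\to0$, and the probability of (G3) tends to one. ■

### A.4 The Posterior

Call a list of actions *regular* if its part in each active cell is a prefix of the sequence (scout, one probe, reader), and it contains nothing else except copies of the incumbent. Those copies do not affect the posterior. A cell action is *spent* if it is on the list, or if it is a probe whose partner is on the list.

**Lemma 12** *Consider a regular list whose observations at cell actions are within $O(H)$ of their prior means.*

- *(a) Every posterior mean is within $O(H)$ of the prior mean.*
- *(b) Spent actions have standard deviation at most $\rho_1+o(1)$. Readers that are not on the list have standard deviation in $[\rho_2-o(1),\rho_3]$.*
- *(c) Let $S$ index the listed readers. Suppose that the observations are the actual ones, and that for $i\in S$ the listed probe is $v_i$ exactly when $J_i=1$. Then, on (G1), the posterior mean of $\theta$ is $\hat\theta_S+o(1)$. Its posterior variance is at most $(1+\lambda^2w_0|S|)^{-1}+o(1)$.*

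**Proof** For a fixed list, the posterior variances and the coefficients of the posterior means are continuous in $\omega$. Up to copies of the incumbent, there are finitely many regular lists. So it suffices to treat $\omega=0$. By definition, the posterior is that of the Gaussian model in which the list is fixed in advance.

Write $\bar y$ for an observation minus its prior mean. Let $j_i=1$ if the listed probe of cell $i$ is $v_i$, and $j_i=0$ otherwise. For $i\in S$, put
$$\bar e_i=\bar y(r_i)-\tfrac q2\,\bar y(s_i)-\tfrac q2\,\varrho^{1-j_i}\,\bar y(\text{listed probe}).$$
In the fixed-list model, the variables $\bar e_i-\lambda\theta$ are independent, centered and Gaussian, with variances $1/w_{j_i}$. They are independent of $\theta$ and of all scout and probe observations. Those observations are also independent of $\theta$. Hence $\theta$ has posterior precision $1+\lambda^2\sum_Sw_{j_i}$ and posterior mean
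$$\lambda\sum_Sw_{j_i}\bar e_i\Big/\Big(1+\lambda^2\sum_Sw_{j_i}\Big).$$
For the actual observations with $j_i=J_i$, we have $\bar e_i=\lambda\theta+e_i$. This proves (c).

The displayed mean has absolute value at most $\max_i|\bar e_i|/|\lambda|=O(H)$. Given $\theta$, the cells are independent. The centered conditional mean of a cell action is then a linear combination of $\theta$ and at most three centered observations, with coefficients $O(1)$. Averaging over $\theta$ proves (a).

One observation reduces a variance of at most $1$ to at most $1-q\le\rho_1^2$. Observing one probe reduces its partner's variance to $1-q\varrho^2=\rho_1^2$. For an unlisted reader, even conditioning on $\theta$ as well leaves variance at least $(1-q)/2+\chi^2=\rho_2^2$. This proves (b). ■

### A.5 The Run of the Algorithm

**Proof of Theorem 2** Work on the event of Lemma 11, during rounds with $\beta\le\beta_t\le\Lambda\beta$. We show by induction that the list of selected actions stays regular. The list of returned results is a prefix of it, so it is regular too. Lemma 12 then bounds the scores, minus $m$, as follows.

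| Action | Score minus $m$ |
|---|---|
| spent, or in an inactive cell | at most $\rho_1\sqrt{\Lambda\beta}+O(H)$ |
| incumbent | $\ell\sqrt\beta$ |
| challenger | at most $(\ell+\eta)\sqrt{\beta_t}+O(H)$ |
| unselected active reader | between $\rho_2\sqrt{\beta_t}-O(H)$ and $\rho_3\sqrt{\beta_t}+O(H)$ |

We have $H=O(\sqrt{\log\beta})$. By (5), for $K$ large and $\omega$ small, three strict comparisons hold:

- The incumbent beats every action in the first row.
- Every unselected active reader beats the first three rows.
- A score of at least $m+a_{2n}\sqrt{\beta_t}$ beats all four rows.

The score of a mixture is at most the corresponding convex combination of the scores of the incumbent and the challenger. Mixtures will therefore never be maximizers.

*Rounds $1$ to $2n$.* Suppose that rounds $1,\dots,2i-2$ selected the scout and one probe of each earlier cell. The scouts and probes of cells $i,\dots,n$ are uncorrelated with those actions, so they keep their prior means and variances. Among them, $s_i$ has the strictly largest standard deviation. Thus $x_{2i-1}=s_i$.

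In round $2i$, the probe $v_i$ has score $m+a_{2i}\sqrt{\beta_t}$. This beats every action except possibly $u_i$. The standard deviation of $u_i$ exceeds $a_{2i}$ by an amount in $(0,\omega^4]$.

If the scout's result is late, the two probes have equal means, so $u_i$ wins. If it is on time, the mean of $u_i$ is $m+\omega^2q_iY_i$, where $q_i=a_{2i-1}^2/(a_{2i-1}^2+\sigma^2)\ge q/2$. By (G3), for small $\omega$,
$$\omega^2q_i|Y_i|\ge q\omega^3/2>\sqrt{\Lambda\beta}\,\omega^4.$$
So in this case $v_i$ wins exactly when $Y_i<0$. Altogether, $v_i$ is selected if $J_i=1$, and $u_i$ otherwise.

*Rounds $2n+1$ to $3n$.* All active scouts and probes are spent. The algorithm therefore selects each active reader once, in some order.

*Rounds after $3n$.* All active cell actions are spent, and at least $n-1$ readers have returned their results. By Lemma 12(c), (G2) and the choice of $n$, the challenger's score minus the incumbent's is at most
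$$2-4+\eta\sqrt{\frac{\Lambda\beta}{\lambda^2w_0n}}+o(1)\le-2+\tfrac13+o(1)<-1.$$
The incumbent is selected, and the list stays regular.

By (G1), the challenger's true value is at least $m+\ell\sqrt\beta+1$. Each selected cell action has value $m+O(H)\le m+\ell\sqrt\beta$. Every round therefore has regret at least $1$. ■

## Appendix B. Proofs of the Extensions

### B.1 Proof of Proposition 4

We work first with $\sigma=1$ and rescale at the end. Let $\beta=2\alpha_1$ with $|D|=T^{16}$. As in Corollary 3, $\beta_t\in[\beta,\Lambda\beta]$ for $t\le T$. For $p(v)=\mathbf 1\{v>0\}$ we may take $m=0$, because
$$\mathbb E[\mathbf 1\{Y<0\}\,\Delta\,\mathbf 1\{\Delta>-qY\}]>0.$$

Keep only the $n$ active cells, and introduce an independent $W\sim\mathcal N(0,\beta)$. Give the incumbent the value $W$ and the challenger the value $W+\eta\theta$. Add an *anchor* with value $-W/\eta$, and fill $D$ with mixtures. This prior has mean zero and rank $O(\log T)$.

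The anchor has the largest variance, so it is selected first. After its result, $W$ has posterior standard deviation at most $\eta$, and every action has posterior variance at most $1=\sigma^2$. Hence (3) always holds with $e^{2C}=2$.

Fix $\ell'\in(\sqrt\Lambda\rho_1,\ell)$. Intersect the event of Lemma 11 with three further events:

- $\theta\ge1$.
- $W/\sqrt\beta\in[\ell',\ell]$.
- For every $j\ge0$, the posterior mean of $W$ given the anchor's result and $j$ results of the incumbent is within $H$ of $W$.

The error in the last event is at most $|W|/\beta+|Z_0|+|\sum_{i=1}^jZ_i|/(j+1)$, where $Z_0$ is the anchor's noise and $Z_1,Z_2,\dots$ are the incumbent's. The supremum over $j$ of the last term is finite almost surely, and its law does not depend on $\beta$. So the last event has probability tending to one. Since $W$ is independent of $\theta$ and the cells, the intersection has probability bounded below by an absolute constant.

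As long as neither the challenger nor a mixture is selected, $W$ and the other latent variables stay independent in the posterior. The scores compare as follows.

- The incumbent's score is at least $\ell'\sqrt\beta-H$.
- The incumbent and the challenger have scores at most $(\ell+2\eta)\sqrt{\beta_t}+O(H)$.
- The anchor's score is at most $-(\ell'\sqrt\beta-H)/\eta+\sqrt{\Lambda\beta}$. This is negative, since $\rho_1=3/4$ and $\eta\le1/3$.

By (5), the first two phases of Section A.5 proceed as before, one round later. In the third phase, the triangle inequality for standard deviations bounds the challenger's score minus the incumbent's by $-4+\frac13+o(1)<0$. Thus every round has regret at least $\eta$.

Finally, multiply $f$ and the noise by $\eta/\sqrt\beta$. The actions, the timing and (3) are unchanged. All prior variances are now at most $1$, and $R_T\ge\eta^2T/\sqrt\beta$. ■

### B.2 Proof of Proposition 5

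In round $t$, a pending result is imputed as its predictive mean plus $\Gamma_t$ times its predictive standard deviation, where the $\Gamma_t$ are independent standard normals. Replace $J_i$ by
$$\mathbf 1\{\Upsilon_i\ge p(m+X_i),\,Y_i<0\}+\mathbf 1\{\Upsilon_i<p(m+X_i),\,\Gamma_{2i}<0\}.$$
In the cell of Section A.1, this gives
$$\mathbb E[J\Delta]=\tfrac12\,\mathbb E[\operatorname{sign}(Y)\,\Delta\,p(m+X)].$$
The second case of Lemma 9 supplies an $m$ for which Lemma 10 holds.

Add to (G1) the requirement $|\Gamma_t|\le H$ for $t\le3n+1$. Add to (G3) the requirement $|\Gamma_{2i}|>\omega$ for $i\le n$. Lemma 11 holds with the same proof.

Imputed results at cell actions are within $O(H)$ of their prior means, so Lemma 12(a) and (b) apply to the completed data. The first two phases proceed as before, with the new $J_i$. In round $3n+1$, imputing the last reader's result moves the posterior mean of $\theta$ by $O(H/n)+o(1)$, which the margin in the third phase absorbs. All later imputations concern the incumbent and have no effect. ■

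## Appendix C. Bounds for Wider Confidence Intervals

### C.1 Proof of Theorem 6

Take the kernel of Theorem 2 and add $N$ independent *decoys*, each with variance $\tau^2=\min\{1,\sigma^2\}N/T$. We choose the prior mean according to $\beta$.

*Case 1: $K\le\beta\le N/K$.* Use the mean of Theorem 2, and give the decoys mean $m-\sqrt{\Lambda\beta}$. They are never selected. With probability at least $0.99$, we have $R_T\ge T\ge N\sqrt T$.

*Case 2: $\beta<K$.* Give the incumbent value $0$ and $s_1$ prior mean $1$. Choose a constant $G$ with $1+\frac q2(1-G)<-\sqrt{\Lambda K}$. With probability bounded below in terms of $p$ and $\sigma$, we have $f(s_1)\in[1,2]$ and the first two noise variables of $s_1$ lie in $[-G-1,-G]$. Give all other actions means so low that they are never selected on this event.

From round 3 onward, at least one result of $s_1$ is available, and its score is negative. The incumbent is then always selected. Hence $R_T\ge T-2\ge N\sqrt T/2$.

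*Case 3: $\beta>N/K$.* Here the loss comes from excessive exploration, an effect that Wang and Zhang (2023) study for Matérn kernels. Give the incumbent value $0$, the decoys mean $-\tau\sqrt\beta/4$, and all other actions mean $-\sqrt{\Lambda\beta}$.

Attach a noise sequence to each decoy as in Section A.3. A decoy's centered posterior mean, indexed by the number of its own observations, is a martingale converging to its centered value. By Doob's inequality for the exponential submartingale, its absolute value ever exceeds $\tau\sqrt\beta/8$ with probability at most $2e^{-\beta/128}$. For large $N$, with probability at least $1/2$ this happens for no decoy, whatever the timing.

In each round up to $T$, some decoy has been selected at most $T/N$ times. Its variance is at least $\tau^2/2$, so its score is at least $\tau\sqrt\beta\,(2^{-1/2}-3/8)>0$. Hence a decoy is selected in every round. Every decoy has value at most $-\tau\sqrt\beta/8$, so
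$$R_T\ge\frac{T\tau\sqrt\beta}8\ge\frac{\min\{1,\sigma\}}{8\sqrt K}\,N\sqrt T.\qquad■$$

### C.2 Proof of Theorem 7

We split $f$ into a low-dimensional part and a uniformly small remainder. The remainder is treated as a misspecification, as in Bogunovic and Krause (2021).

Select $T$ auxiliary actions greedily by largest posterior variance, and let $A$ be the resulting matrix $A_T$. By (1) and the monotonicity of the variance,
$$\phi(x)^\top A^{-1}\phi(x)\le C_1\gamma_T/(4T)\qquad\text{for all }x.$$
Let $P$ project onto the eigenvectors of $A$ with eigenvalue at least $2$. Then $\operatorname{rank}P\le2\gamma_T/\log2\le3\gamma_T$, and $\|(I-P)\phi(x)\|^2\le C_1\gamma_T/(2T)$.

Put $g(x)=\phi(x)^\top(I-P)\vartheta$ and $\xi=\sqrt{C_1\gamma_T\iota/T}$. Each of the following holds with probability at least $1-\delta/3$:
$$\max_x|g(x)|\le\xi,\qquad \|P\vartheta\|\le\sqrt{3\gamma_T}+\sqrt{2\iota},$$
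$$\Big\|\sigma^{-2}\sum_{i\le j}\phi(x_i)\varepsilon_i\Big\|_{A_j^{-1}}\le\sqrt{2\gamma_T+2\iota}\qquad\text{for all }j\le T.$$
The first two are Gaussian tail bounds. The third follows from Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable actions and conditionally Gaussian noise, that theorem bounds the squared norm by $\log\det A_j+2\log(1/\delta')$, for all $j$, with probability at least $1-\delta'$. We apply it to a filtration that includes $f$ and the timing.

Using $A_j^{-1}=I-A_j^{-1}(A_j-I)$ on the vector $(I-P)\vartheta$, we obtain the identity
$$f(x)-\mu_j(x)=g(x)+\phi(x)^\top A_j^{-1}\Big[P\vartheta-\sigma^{-2}\sum_{i\le j}\phi(x_i)g(x_i)-\sigma^{-2}\sum_{i\le j}\phi(x_i)\varepsilon_i\Big].$$
For every matrix $\Phi$ we have $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$. So the middle term in the bracket has $A_j^{-1}$-norm at most $\sqrt T\xi/\sigma$, for every design. The other two terms have total norm at most $(\sqrt5+\sqrt2)\sqrt{\gamma_T+\iota}\le4\sqrt{\gamma_T+\iota}$. Thus
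$$|f(x)-\mu_j(x)|\le\bar\alpha^{1/2}\sigma_j(x)+\xi\qquad\text{for all }x\text{ and }j\le T.$$
By (2) and (3), round $t$ has regret at most $2e^C\bar\alpha^{1/2}\sigma_{t-1}(x_t)+2\xi$. Summing with (1) and the Cauchy–Schwarz inequality proves the theorem. ■
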